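\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Minimax Regret of Selling a Focal-ancillary Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm can sell an ancillary product in a bundle with a focal product, or offer it separately to the customers who have bought the focal product. Wang, Li and Talluri (2022) studied how to learn the prices and the sale format from $T$ customers with $d$ features each. They proved regret bounds of order $d\sqrt T\log T$ in three scenarios: (a) pure unbundling, (b) a personalized format, and (c) one permanent switch from unbundling to bundling. We determine the minimax regret of each scenario up to a constant factor, for all $d\ge3$ and all $T$. Let $G=d\log(1+\sqrt T/d)$. When neither format is always better, the three rates are $G$, $\sqrt{TG}$ and $\sqrt T$. In particular, the one-switch regret does not grow with the dimension. Our bounds for (a) and (b) need neither strong concavity of the likelihood nor a lower bound on the probability of a focal purchase, and the bound for (b) improves when sales are rare.
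\end{abstract}

\section{Introduction}
A traveller is asked about checked luggage after choosing a flight, and a shopper is asked about a warranty after choosing a laptop. A firm that does not know its demand learns about such an ancillary product only from customers who accept the focal price. If it bundles the two products, it learns only about the sum of their values. Its prices and its sale format therefore determine what it can learn.

Wang, Li and Talluri \cite{WLT} formulated this problem for valuations that are linear in customer features, and designed policies based on confidence sets. Their three worst-case guarantees have the same order in $d$ and $T$, and they give no lower bounds. Their guarantees for i.i.d.\ features also deteriorate as $q^*$, the probability of a focal purchase under optimal prices, becomes small. It is natural to ask whether the three scenarios are equally hard, and whether rare focal purchases must be costly.

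The following table gives the rates. Here and below
\[
G(n)=d\log(1+\sqrt n/d).
\]
Thus $G(T)\le\sqrt T$ always, and $G(T)$ is of order $d\log T$ when $d\le T^{1/2-\epsilon}$.

\begin{center}
\begin{tabular}{llll}
\toprule
Scenario & Features & Upper bound in \cite{WLT} & Minimax regret\\
\midrule
Pure unbundling & arbitrary & $O(d\sqrt T\log T)$ & $\Theta(G(T))$\\
Personalized mechanism & arbitrary & $O(d\sqrt T\log T)$ & $\Theta(\sqrt{T\,G(T)})$\\
One switch & i.i.d. & $O(d\log T\sqrt{T/q^*})$ & $\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

We make three contributions.
\begin{enumerate}
\item For pure unbundling, greedy pricing at a posterior median has regret $O(G(T))$ for arbitrary features. This also improves the bound $O(d^2\log^2T/q^*)$ proved in \cite{WLT} for i.i.d.\ features. The constant involves neither $1/q^*$ nor the inverse curvature of the likelihood, which can be exponential in the range of the valuations.
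\item For the personalized mechanism, the main formulation of \cite{WLT}, we obtain regret $O(\sqrt{\OPT\cdot G(T)}+G(T))$, where $\OPT=O(T)$ is the optimal revenue and need not be known. We also classify the noise distributions allowed in \cite{WLT}. If the two formats tie at some interior valuation, the minimax regret is $\Theta(\sqrt{TG(T)})$. Otherwise it is $\Theta(G(T))$. For $d\ge\sqrt T$, where the earlier bound is vacuous, the first rate is $T^{3/4}$.
\item For the one-switch scenario, we obtain regret $O(\sqrt T)$ with no dependence on $d$, no logarithmic factor and no condition on the feature covariance. This is optimal whenever the formats tie. The switching rule adds up a score that measures the advantage of bundling, with only second-order bias, without ever offering the bundle.
\end{enumerate}

We review related work in \S\ref{sec:lit} and describe the model in \S\ref{sec:model}. The three scenarios are treated in \S\ref{sec:pure}, \S\ref{sec:pers} and \S\ref{sec:switch}. The longer proofs are in the appendices.

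\section{Literature Review}\label{sec:lit}
\subsection{Pricing with ancillaries and with features}
The economics of add-on pricing under known demand is studied by Ellison \cite{Ellison} and by Gomes and Tirole \cite{GT}. Simchi-Levi, Sun and Zhang \cite{SSZ} learn add-on discounts without customer features. The closest work is \cite{WLT}, whose model we use. We know of no later improvement of its bounds.

For one product with known noise, Javanmard and Nazerzadeh \cite{JN} obtain logarithmic regret with i.i.d.\ features. Xu and Wang \cite{XW} obtain $O(d\log T)$ with arbitrary features, using the online Newton step. Both analyses rely on strong concavity of the log-likelihood. Chai et al.\ \cite{CDFW} obtain dimension-free regret for one product with linear demand, once the horizon is long relative to the dimension. These papers involve no choice of format.

\subsection{Bandits and sequential estimation}
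Inverse gap weighting turns online predictions into randomized decisions \cite{AL,FR}. Our format rule is a two-action version of the reweighted scheme of Foster and Krishnamurthy \cite{FK}, who introduced it to obtain first-order regret bounds. Combining \cite{XW} with \cite{FR} is a natural route to $O(d\log T)$ and $O(\sqrt{dT\log T})$ in the first two scenarios. That route pays for the inverse curvature and for the rarity of ancillary observations. Lemmas~\ref{lem:one} and~\ref{lem:period} avoid both costs. For logistic bandits, the curvature was removed from the leading term by Faury et al.\ \cite{Faury}.

Our estimator combines the Hellinger analysis of tempered posteriors \cite{Zhang} with the Gaussian comparison of Kakade and Ng \cite{KN}. Medians of a projected density have been used in contextual search \cite{PPS}. Lemma~\ref{lem:one}(a) adapts the known fact that, under a monotone hazard rate, the monopoly price sells with probability at least $1/e$ \cite{HMS}. The switching score is an online one-step estimator in the sense of \cite{vdLL,LvdL}. The lower bounds adapt the multiscale construction of Li, Wang and Zhou \cite{LWZ} for linear bandits.

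\section{Model}\label{sec:model}
The subscripts $f,a,b$ stand for the focal product, the ancillary product and the bundle. The horizon $T$ is known. In period $t$ the seller sees features $x_t\in\mathbb R^d$, which may depend arbitrarily on the past. The customer's mean valuations are $v_{t,i}=x_t^\top\theta_i^*$, where $\theta_f^*$, $\theta_a^*$ and $\theta_b^*=\theta_f^*+\theta_a^*$ are unknown.

The seller chooses a format $A_t\in\{u,b\}$ and prices in $P=[\underline p,\bar p]$, where $0\le\underline p<\bar p$. Under bundling ($b$), only the bundle is offered. Under unbundling ($u$), the focal product is offered, and the ancillary is offered if the focal product is bought. A customer who is offered product $i$ at price $p$ buys it with conditional probability $S_i(p-v_{t,i})$, given everything that happened before the offer. Here $S_i=1-F_i$, and $F_i$ is the known distribution function of the utility shock. We write $y_{t,i}\in\{0,1\}$ for the purchase indicator. The distribution $F_b$ may or may not be the convolution of $F_f$ and $F_a$.

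\subsection{Assumptions}
Let $V=[-\bar\theta,\bar\theta]$ and $J=[\underline p-\bar\theta,\bar p+\bar\theta]$, where $\bar\theta>0$ is known.

\begin{assumption}[Boundedness]\label{as:b}
We have $\|x_t\|_2\le1$ and $\|\theta_i^*\|_2\le\bar\theta$ for $i\in\{f,a,b\}$. For all valuations in $V$, the optimal ancillary and bundle prices in $P$ satisfy their first-order conditions. The optimal focal price either satisfies its first-order condition or equals $\underline p$.
\end{assumption}

\begin{assumption}[Distribution]\label{as:d}
On $J$, the functions $\log F_i$ and $\log S_i$ are finite, concave and twice differentiable. In absolute value, their first derivatives are at most $L$ and their second derivatives are at most $L^2$.
\end{assumption}

Both assumptions are in force throughout. The hazard rate $h_i=F_i'/S_i$ is then nondecreasing, at most $L$, and $L^2$-Lipschitz. Also $|F_i''|=S_i|h_i'-h_i^2|\le L^2$.

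The analysis in \cite{WLT} needs, in addition, that the second derivatives in Assumption~\ref{as:d} are at most $-\nu<0$, and its bounds grow with $1/\nu$. Our upper bounds do not need this. The difference can be large: for standard logistic shocks, $L=1$ while $1/\nu\ge e^{\bar p+\bar\theta}$.

Our bounds are stated in terms of
\[
W=2(\bar p+\bar\theta),\qquad \kappa=LW,\qquad K=10^4\,W\kappa^6,\qquad \Gamma=G(\kappa^2T).
\]
We have not optimized the numerical constants or the power of $\kappa$.

\subsection{Selling strategy with known parameters}
Suppose that a sale of product $i$ brings further revenue $c\ge0$. Define
\[
\psi_i(p;v,c)=(p+c)S_i(p-v),\qquad \phi_i(p;v,c)=1-(p+c)h_i(p-v),
\]
so that $\partial_p\psi_i=S_i(p-v)\phi_i$. The optimal revenues are
\[
r_i^*(v)=\max_{p\in P}\psi_i(p;v,0)\quad(i=a,b),\qquad
r_u^*(v_f,v_a)=\max_{p\in P}\psi_f(p;v_f,r_a^*(v_a)).
\]
The function $\phi_i$ is nonincreasing in $p$. It has at most one zero, because $h_i>0$ at and after a zero. Hence $\psi_i$ has a unique maximizer $p_i(v,c)$ in $P$, with $\phi_i>0$ to its left and $\phi_i<0$ to its right. Assumption~\ref{as:b} gives $\phi_i\le0$ at every optimal price, and $p+c\le2\bar p\le W$. Therefore
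\begin{equation}\label{eq:hazard}
h_i(p-v)\ge1/W\quad\text{whenever $p$ is an optimal price for the valuation $v$.}
\end{equation}
The ancillary first-order condition gives $L\bar p\ge1$, so $\kappa\ge2$. By concavity of the logarithm, $\Gamma\ge\log(1+\kappa\sqrt T)$ and
\begin{equation}\label{eq:Gamma}
\max\{1,\tfrac12\log T\}\le\Gamma\le\kappa G(T)\le\kappa\sqrt T.
\end{equation}

The advantage of bundling is
\[
\Delta(v_f,v_a)=r_b^*(v_f+v_a)-r_u^*(v_f,v_a),
\]
defined on the convex set $\mathcal V=\{(v_f,v_a):v_f,v_a,v_f+v_a\in V\}$. We say that \emph{the formats tie} if $\Delta$ vanishes at an interior point of $\mathcal V$. The next lemma shows that moving value from the ancillary to the focal product always favors unbundling. So $\Delta$ crosses zero with nonzero slope at every tie.

\begin{lemma}\label{lem:slope}
Let $q_f^*$ and $q_a^*$ be the probabilities that the optimal focal and ancillary offers are accepted at valuations $(v_f,v_a)$. Then $(r_a^*)'(v_a)=q_a^*$ and
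\[
\frac{d}{ds}\Delta(v_f+s,v_a-s)\Big|_{s=0}\le-q_f^*(1-q_a^*).
\]
\end{lemma}
\begin{proof}
The maximizers are unique, so the envelope theorem applies. We have $\partial_v\psi_i=S_i(1-\phi_i)$ and $\partial_c\psi_i=S_i$. At the optimal prices $\phi_a=0$ and $\phi_f\le0$. Hence $(r_a^*)'=q_a^*$, $\partial_{v_f}r_u^*\ge q_f^*$ and $\partial_{v_a}r_u^*=q_f^*q_a^*$. The bundle revenue does not depend on $s$.
\end{proof}

For an example, take $F_f=F_a=N(0,1)$, $F_b=N(0,2)$, $\bar\theta=1$ and $P=[0,2]$. Then $r_u^*(0,0)\approx0.21$, $r_b^*(0)\approx0.24$ and $r_u^*(\frac12,-\frac12)\ge S_f(\frac12)>0.3$. So the formats tie.

\subsection{Performance measure}
Let $r^*_{t,u}$ and $r^*_{t,b}$ be the optimal revenues for customer $t$. As in \cite{WLT}, regret is a benchmark minus the expected revenue of the policy. The benchmarks for pure unbundling, the personalized mechanism and the one-switch scenario are, respectively,
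\[
\E\sum_{t=1}^Tr^*_{t,u},\qquad
\OPT=\E\sum_{t=1}^T\max_{A\in\{u,b\}}r^*_{t,A},\qquad
\max_{A\in\{u,b\}}\E\sum_{t=1}^Tr^*_{t,A}.
\]
The minimax regret is the infimum over policies of the supremum over parameters and features. The notation $O,\Omega,\Theta$ hides constants that depend only on the $F_i$, $P$ and $\bar\theta$. The lower bounds for the first two scenarios use feature sequences that are fixed in advance and revealed one period at a time.

\section{Pure Unbundling}\label{sec:pure}
\subsection{Pricing Algorithm}
The values of $F_i$ outside $J$ do not affect demand. We redefine them so that $\log S_i$ continues along its tangent to the right of $J$, and $\log F_i$ continues along its tangent to the left of $J$. The likelihood of an observation is then defined for every $\theta\in\mathbb R^d$:
\[
\ell_{t,i}(\theta)=S_i(p_{t,i}-x_t^\top\theta)^{y_{t,i}}\,F_i(p_{t,i}-x_t^\top\theta)^{1-y_{t,i}}.
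\]
Let $\mathcal T_{t,i}$ be the set of periods before $t$ in which product $i$ was offered. We keep one tempered posterior for each product:
\begin{equation}\label{eq:post}
\rho_{t,i}(d\theta)\propto\rho_0(d\theta)\prod_{s\in\mathcal T_{t,i}}\ell_{s,i}(\theta)^{1/2},
\qquad\rho_0=N\big(0,(\bar\theta^2/\Gamma)I\big).
\end{equation}
Algorithm~\ref{alg} serves all three scenarios, which differ only in the format rule. For pure unbundling the rule is $\pi_{t,u}=1$.

\begin{algorithm}[ht]
\caption{Median Pricing}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$. For each $i$, let $\hat v_{t,i}$ be the median of $x_t^\top\theta$ under $\rho_{t,i}$, projected onto $V$.
\STATE Compute $p_{t,f}=p_f(\hat v_{t,f},r_a^*(\hat v_{t,a}))$, $\ p_{t,a}=p_a(\hat v_{t,a},0)$ and $p_{t,b}=p_b(\hat v_{t,b},0)$.
\STATE Obtain probabilities $(\pi_{t,u},\pi_{t,b})$ from the format rule, and draw $A_t$.
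\STATE Post the prices of format $A_t$, observe the purchases, and update \eqref{eq:post}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis needs only a point with posterior mass at least $1/4$ on each side. Since the posteriors are log-concave, such a point can be found by sampling.

\begin{theorem}\label{thm:pure}
Under pure unbundling, the regret of Algorithm~\ref{alg} is at most $18K\Gamma=O(G(T))$.
\end{theorem}

\begin{theorem}\label{thm:purelow}
Suppose that $d\ge3$ and that $h_a',h_b'\ge\nu>0$ on $J$, as in \cite{WLT}. Then the minimax regret is $\Omega(G(T))$, both for pure unbundling and for the personalized mechanism.
\end{theorem}

\subsection{Regret Analysis}
Let $\cG_t$ be the information available just before $A_t$ is drawn. It includes $x_t$, the estimates, the three prices and $\pi_t$. Define
\[
q_{t,i}=S_i(p_{t,i}-v_{t,i}),\qquad \hat q_{t,i}=S_i(p_{t,i}-\hat v_{t,i}),\qquad H_{t,i}=H(q_{t,i},\hat q_{t,i}),
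\]
where $H^2(q,q')=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2\le2$ is the squared Hellinger distance. We measure the prediction error of each format, and the total error, by
\[
D_{t,u}=H_{t,f}^2+q_{t,f}H_{t,a}^2,\qquad D_{t,b}=H_{t,b}^2,\qquad
\cD=\sum_{t=1}^T\sum_{A\in\{u,b\}}\pi_{t,A}D_{t,A}.
\]

\begin{lemma}[Estimation error]\label{lem:est}
For any format rule, $\E e^{\cD/24}\le e^{3\Gamma/2}$. Consequently
\[
\E\cD\le36\Gamma,\qquad(\E\cD^2)^{1/2}\le70\Gamma,\qquad\prob(\cD>84\Gamma)\le1/T.
\]
\end{lemma}

The ancillary error enters $D_{t,u}$ with the weight $q_{t,f}$. The concern is that a seller who underestimates the ancillary sets a high focal price, and then collects too few observations to notice the mistake. The policy of \cite{WLT} lowers the focal price for this reason. Part (a) below shows that this is unnecessary: no feasible price sells more than $e$ times as often as the larger of the true and predicted rates at the greedy price.

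\begin{lemma}[One product]\label{lem:one}
Fix $i$ and $v,\hat v\in V$. Let $c,\hat c\in r_a^*(V)$ if $i=f$, and $c=\hat c=0$ otherwise. Put $\hat p=p_i(\hat v,\hat c)$, $q=S_i(\hat p-v)$, $\hat q=S_i(\hat p-\hat v)$ and $m=\max\{q,\hat q\}$. Then:
\begin{itemize}
\item[(a)] $S_i(p-v')\le em$ for every $p\in P$ and every $v'$ between $v$ and $\hat v$.
\item[(b)] $m(v-\hat v)^2\le25W^2\kappa^4H^2(q,\hat q)$.
\item[(c)] $\max_{p\in P}\psi_i(p;v,c)-\psi_i(\hat p;v,c)\le(2e\kappa^2/W)\,m\,[(v-\hat v)^2+(c-\hat c)^2]$.
\end{itemize}
\end{lemma}

The factor $m$ appears in both the information bound (b) and the loss bound (c), so it cancels. To state the consequence, let $r_{t,A}$ be the true expected revenue of format $A$ at the algorithm's prices. Let $\hat r_{t,u}=r_u^*(\hat v_{t,f},\hat v_{t,a})$ and $\hat r_{t,b}=r_b^*(\hat v_{t,b})$ be the predicted revenues.

\begin{lemma}[Single-period regret]\label{lem:period}
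For $A\in\{u,b\}$,
\[
0\le r^*_{t,A}-r_{t,A}\le\tfrac12KD_{t,A},\qquad
\Big(\sqrt{r^*_{t,A}}-\sqrt{\hat r_{t,A}}\Big)^2\le KD_{t,A}.
\]
\end{lemma}

Lemmas~\ref{lem:est} and~\ref{lem:period} bound the \emph{pricing regret} under any format rule:
\begin{equation}\label{eq:pricing}
\E\sum_{t=1}^T(r^*_{t,A_t}-r_{t,A_t})\le\tfrac12K\,\E\cD\le18K\Gamma.
\end{equation}
This proves Theorem~\ref{thm:pure}. We call the rest of the regret the \emph{strategy regret}. All lower bounds are proved in Appendix~\ref{app:low}.

\section{Personalized Mechanism}\label{sec:pers}
\subsection{Algorithm}
The seller now chooses the format after seeing $x_t$. Put
\[
a_t=\max\{\hat r_{t,u},\hat r_{t,b}\},\qquad g_t=|\hat r_{t,u}-\hat r_{t,b}|,\qquad
\gamma_t=\Big(1+\frac1{K\Gamma}\sum_{s=1}^ta_s\Big)^{1/2}.
\]
The rule picks the format with the smaller predicted revenue with probability
\begin{equation}\label{eq:igw}
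\frac{a_t}{2a_t+\gamma_tg_t},
\end{equation}
and the other format otherwise. It explores less as predicted revenue accumulates.

\subsection{Regret Analysis}
\begin{theorem}\label{thm:pers}
With the rule \eqref{eq:igw}, the regret of Algorithm~\ref{alg} is at most
\[
405\sqrt{K\Gamma\cdot\OPT}+3500K\Gamma=O\big(\sqrt{T\,G(T)}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:perslow}
Let $d\ge3$ and $T\ge1$.
\begin{itemize}
\item[(a)] If the formats tie, the minimax regret is $\Theta(\sqrt{T\,G(T)})$.
\item[(b)] If they do not, it is $O(G(T))$, and it is $\Theta(G(T))$ under the condition of Theorem~\ref{thm:purelow}.
\item[(c)] For each $\lambda\in[1/T,1]$ there is a model with $W=3$ and $\kappa=6$ in which $\OPT\le\lambda T$ always, and the minimax regret is at least $c\sqrt{\lambda T\,G(\lambda T)}$. Here $c>0$ is an absolute constant.
\end{itemize}
\end{theorem}

By part (c), the dependence on $\OPT$ in Theorem~\ref{thm:pers} is optimal up to a logarithmic factor once $\lambda T\ge d^2$. The upper bound follows from \eqref{eq:pricing} and the next inequality, which is modelled on \cite{FK}.

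\begin{lemma}[Strategy regret]\label{lem:igw}
Let $E_t=\sum_A\pi_{t,A}\big(\sqrt{r^*_{t,A}}-\sqrt{\hat r_{t,A}}\big)^2$. Under the rule \eqref{eq:igw},
\[
\max_Ar^*_{t,A}-\sum_A\pi_{t,A}r^*_{t,A}\le3a_t/\gamma_t+4\gamma_tE_t.
\]
\end{lemma}

\section{One-Switch Setting}\label{sec:switch}
In this section the features are i.i.d., with an arbitrary unknown distribution on the unit ball. The seller unbundles in periods $1,\dots,\tau$ and bundles afterwards, where $\tau\le T$ is a stopping time. The better format is determined by the sign of $\bar\Delta=\E\Delta_t$, where $\Delta_t=\Delta(v_{t,f},v_{t,a})$.

\subsection{One-Switch Algorithm}
Substituting estimated valuations into $\Delta$, as in \cite{WLT}, leaves an error that is linear in the estimation error. We cancel the linear term with the purchases of the current customer. In an unbundled period, define
\[
\xi_{t,f}=\frac{y_{t,f}-\hat q_{t,f}}{F_f'(p_{t,f}-\hat v_{t,f})},\qquad
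\xi_{t,a}=\frac{y_{t,f}\,(y_{t,a}-\hat q_{t,a})}{\hat q_{t,f}\,F_a'(p_{t,a}-\hat v_{t,a})}.
\]
Let $\tilde v_t$ be the projection of $\hat v_{t,f}+\hat v_{t,a}$ onto $V$. Put $\tilde p_t=p_b(\tilde v_t,0)$ and $\tilde q_t=S_b(\tilde p_t-\tilde v_t)$. The score is a corrected prediction of the bundle revenue, minus the revenue actually collected:
\begin{equation}\label{eq:score}
Y_t=\tilde q_t\big(\tilde p_t+\hat v_{t,f}+\xi_{t,f}+\hat v_{t,a}+\xi_{t,a}-\tilde v_t\big)-y_{t,f}(p_{t,f}+y_{t,a}p_{t,a}).
\end{equation}
Define the known constants
\[
q_0=\min_{i\in\{f,a\}}S_i(\bar p+\bar\theta),\qquad\bar Y=4W/q_0^2,\qquad K_0=K/q_0^4.
\]
We run Algorithm~\ref{alg} and switch after the first period $\tau$ at which
\begin{equation}\label{eq:stop}
Y_1+\dots+Y_\tau\ge\bar Y\sqrt T+84K_0\Gamma.
\end{equation}
If there is no such period, then $\tau=T$.

\subsection{Regret Analysis}
\begin{theorem}\label{thm:switch}
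For every $d$ and $T$, the regret of Algorithm~\ref{alg} with the rule \eqref{eq:stop} is at most
\[
2\bar Y\sqrt T+138K_0\Gamma\le(2\bar Y+138\kappa K_0)\sqrt T.
\]
If the formats tie, the minimax regret is $\Theta(\sqrt T)$. The lower bound holds even if $\E[x_tx_t^\top]$ must be positive definite.
\end{theorem}

The main step is to bound the bias of the score by the squared prediction error. The expected total bias is then $O(\Gamma)$, which is $O(\sqrt T)$ in every dimension.

\begin{lemma}[Bias of the score]\label{lem:bias}
For $t\le\tau$, we have $|Y_t|\le\bar Y$ and $|\E[Y_t\mid\cG_t]-\Delta_t|\le K_0D_{t,u}$.
\end{lemma}

\begin{remark}
Unlike Theorems~\ref{thm:pure} and~\ref{thm:pers}, this bound involves $q_0$. The constants of \cite{WLT} already control $q_0$. There, $h_i\le\mu$ and $(\log F_i)''\le-\nu$ on $[-z_0,z_0]$, where $z_0=\bar p+\bar\theta$. The first-order condition gives $1/\mu\le\bar p$. At $z=z_0-1/\mu$ we have $F_i'/F_i\ge\nu/\mu$, and so $S_i/F_i\ge\nu/\mu^2$. Since $S_i(z_0)\ge S_i(z)/e$, it follows that $1/q_0\le e(1+\mu^2/\nu)$.
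\end{remark}

\section{Comments and Conclusion}
The three scenarios have different minimax rates. Learning the prices costs $G(T)$, despite the censoring of the ancillary observations. Choosing one format for the population raises the cost to $\sqrt T$, and choosing a format for each customer raises it to $\sqrt{TG(T)}$.

Two questions remain. Our lower bounds for the first two scenarios use features that are not i.i.d., so the logarithmic factor may be smaller for i.i.d.\ features. We also do not know the best dependence on $q_0$ in the one-switch scenario.

\appendix
\section{Analysis of the Posterior Median}\label{app:est}
The policies and their bounds scale with the unit of money. In Appendices~\ref{app:est}--\ref{app:switch} we therefore take $W=1$, so that $L=\kappa$ and $\bar p+\bar\theta=1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Fix a product and drop its subscript. To the right of $J$ the hazard rate is constant, so $(\log S)''=0$ and
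\[
(\log F)''=-h\,F'/F-(F'/F)^2\le0.
\]
Thus $F'/F$ stays below $L$, and $(\log F)''\ge-2L^2$. The left side is symmetric. The first derivatives are continuous at the ends of $J$. Hence $\log F$ and $\log S$ are concave on $\mathbb R$, with $2L^2$-Lipschitz derivatives. Define
\[
Z_t=\int\prod_{s\in\mathcal T_{t+1}}\big(\ell_s(\theta)/\ell_s(\theta^*)\big)^{1/2}\rho_0(d\theta),\qquad Z_0=1.
\]

\emph{A pathwise lower bound on $Z_T$.} Put $\sigma^2=\bar\theta^2/\Gamma$, $\omega=1+\sigma^2L^2T/d$ and $\rho=N(\theta^*,(\sigma^2/\omega)I)$. Expand $\log\ell_s$ at $\theta^*$. The linear term has mean zero under $\rho$, so
\[
\int\log\big(\ell_s(\theta^*)/\ell_s(\theta)\big)\,\rho(d\theta)\le L^2\sigma^2/\omega.
\]
Changing measure to $\rho$ and applying Jensen's inequality,
\begin{align*}
-\log Z_T&\le\KL(\rho\|\rho_0)+\frac{TL^2\sigma^2}{2\omega}\\
&=\frac{\|\theta^*\|_2^2}{2\sigma^2}+\frac d2\Big(\frac1\omega-1+\log\omega\Big)+\frac{d(\omega-1)}{2\omega}
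\le\frac\Gamma2+\frac d2\log\omega.
\end{align*}
Let $z=\kappa\sqrt T/d$, so that $\Gamma=d\log(1+z)$. Since $L\bar\theta\le\kappa$ and $\log(1+z)\ge z/(1+z)$, we have $\omega\le1+z^2/\log(1+z)\le(1+z)^2$. Hence $Z_T\ge e^{-3\Gamma/2}$.

\emph{A supermartingale.} Let $o_t$ be the probability, given $\cG_t$, that the product is offered. For the focal product, the ancillary and the bundle it is $\pi_{t,u}$, $\pi_{t,u}q_{t,f}$ and $\pi_{t,b}$. Summing over the two possible responses gives
\[
\E[Z_t/Z_{t-1}\mid\cG_t]=1-\frac{o_t}2\int H^2\big(q_t,S(p_t-x_t^\top\theta)\big)\rho_t(d\theta).
\]
Suppose that $\hat v_t>v_t$. Then $\hat v_t>-\bar\theta$, so the median before projection is at least $\hat v_t$. The set $\{\theta:x_t^\top\theta\ge\hat v_t\}$ therefore has mass at least $1/4$. On this set the integrand is at least $H_t^2$, because $S$ is monotone and $H(q,q')$ grows as $q'$ moves away from $q$. The case $\hat v_t<v_t$ is symmetric, and $H_t=0$ if $\hat v_t=v_t$. So the last display is at most $\exp(-o_tH_t^2/8)$.

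It follows that $\E[Z_T\exp(\sum_to_tH_t^2/8)]\le1$, and hence $\E\exp(\sum_to_tH_t^2/8)\le e^{3\Gamma/2}$. The three products' sums $\sum_to_tH_t^2$ add up to $\cD$. Convexity of the exponential now gives $\E e^{\cD/24}\le e^{3\Gamma/2}$.

Jensen's inequality gives $\E\cD\le36\Gamma$. Markov's inequality gives $\prob(\cD>36\Gamma+24u)\le e^{-u}$ for $u\ge0$. With \eqref{eq:Gamma}, this yields $(\E\cD^2)^{1/2}\le36\Gamma+24\sqrt2\le70\Gamma$ and $\prob(\cD>84\Gamma)\le e^{-2\Gamma}\le1/T$.
\end{proof}

\section{Proofs for Section~\ref{sec:pure}}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
Drop the subscript $i$, and put $\delta=|v-\hat v|\le1$.

(a) Let $v^+=\max\{v,\hat v\}$. Then $m=S(\hat p-v^+)$ and $S(p-v')\le S(p-v^+)$. This settles the case $p\ge\hat p$. If $p<\hat p$, then $\hat p>\underline p$, and the first-order condition gives $(\hat p+\hat c)h(\hat p-\hat v)=1$. Since $p\ge0$ and $h$ is nondecreasing,
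\[
\log\frac{S(p-v^+)}m=\int_p^{\hat p}h(z-v^+)\,dz\le\hat p\,h(\hat p-\hat v)\le1.
\]

(b) The quantity $|\log(q/\hat q)|$ is the integral of $h$ over an interval of length $\delta$ with one end at $\hat p-\hat v$. By \eqref{eq:hazard} and the Lipschitz bound on $h$, it is at least
\[
\int_0^{\delta/\kappa^2}(1-\kappa^2z)\,dz\ge\frac\delta{2\kappa^2}.
\]
Using $1-e^{-u}\ge u/(1+u)$, we get
\[
H(q,\hat q)\ge|\sqrt q-\sqrt{\hat q}|\ge\sqrt m\,\big(1-e^{-\delta/(4\kappa^2)}\big)\ge\frac{\sqrt m\,\delta}{5\kappa^2}.
\]

(c) Let $p^*=p_i(v,c)$ and $\Lambda=\max\{\delta,|c-\hat c|\}$. We claim that $|p^*-\hat p|\le\Lambda$. If there were a $p$ with $\hat p<p<p^*-\Lambda$, then $\phi(p;\hat v,\hat c)<0<\phi(p+\Lambda;v,c)$. But $p+\Lambda+c\ge p+\hat c$ and $p+\Lambda-v\ge p-\hat v$, which imply $\phi(p+\Lambda;v,c)\le\phi(p;\hat v,\hat c)$. So $p^*\le\hat p+\Lambda$. The other direction is symmetric.

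For $p$ strictly between $\hat p$ and $p^*$, the numbers $\phi(p;v,c)$ and $\phi(p;\hat v,\hat c)$ have opposite signs. Hence
\[
|\phi(p;v,c)|\le|\phi(p;v,c)-\phi(p;\hat v,\hat c)|\le\kappa|c-\hat c|+\kappa^2\delta\le2\kappa^2\Lambda.
\]
Integrate $\partial_p\psi=S\phi$ from $\hat p$ to $p^*$ and use (a). The loss is at most $2e\kappa^2m\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:period}]
Drop the subscript $t$, and write $m_i=\max\{q_i,\hat q_i\}$. Parts (b) and (c) of Lemma~\ref{lem:one} give
\begin{equation}\label{eq:single}
r_i^*(v_i)-p_iq_i\le50e\kappa^6H_i^2\qquad(i=a,b).
\end{equation}
For unbundling, put $c=r_a^*(v_a)$ and $\hat c=r_a^*(\hat v_a)$. By Lemmas~\ref{lem:slope} and~\ref{lem:one}(a), $|c-\hat c|\le em_a|v_a-\hat v_a|$. Lemma~\ref{lem:one}(b) then gives $(c-\hat c)^2\le185\kappa^4H_a^2$. Since $m_f\le2q_f+2H_f^2$ and $H_a^2\le2$, we have $m_fH_a^2\le4D_u$. Thus $m_f(c-\hat c)^2\le740\kappa^4D_u$. By Lemma~\ref{lem:one} for the focal product and \eqref{eq:single},
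\begin{align*}
r_u^*-r_u&=\Big[\max_p\psi_f(p;v_f,c)-\psi_f(p_f;v_f,c)\Big]+q_f(c-p_aq_a)\\
&\le2e\kappa^2\big(25\kappa^4H_f^2+740\kappa^4D_u\big)+50e\kappa^6q_fH_a^2=1530e\kappa^6D_u.
\end{align*}
So $r_A^*-r_A\le4200\kappa^6D_A$ for both formats, which proves the first claim.

Next, $r_u=q_f(p_f+p_aq_a)$ and $\hat r_u=\hat q_f(p_f+p_a\hat q_a)$, with $p_f+p_a\le1$. Adding $p_f\ge0$ under two square roots cannot increase their difference. Hence
\[
|\sqrt{r_u}-\sqrt{\hat r_u}|\le H_f+\sqrt{q_f}\,\big|\sqrt{p_f+p_aq_a}-\sqrt{p_f+p_a\hat q_a}\big|
\le H_f+\sqrt{q_f}H_a\le\sqrt{2D_u}.
\]
Likewise $|\sqrt{r_b}-\sqrt{\hat r_b}|\le\sqrt{D_b}$. Therefore
\[
(\sqrt{r_A^*}-\sqrt{\hat r_A})^2\le2(r_A^*-r_A)+4D_A\le KD_A.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:pers}}
\begin{proof}[Proof of Lemma~\ref{lem:igw}]
Drop the subscript $t$. Number the formats so that $a=\hat r_1\ge\hat r_2=a-g$. Let $\pi\le1/2$ be the probability \eqref{eq:igw}, and put $e_j=|\sqrt{r_j^*}-\sqrt{\hat r_j}|$. Then $E=(1-\pi)e_1^2+\pi e_2^2$. Since $\gamma\ge1$,
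\begin{equation}\label{eq:amgm}
|r_j^*-\hat r_j|\le2\sqrt a\,e_j+e_j^2\le a/\gamma+2\gamma e_j^2.
\end{equation}
If $r_1^*\ge r_2^*$, the loss is
\[
\pi(r_1^*-r_2^*)\le\pi g+2\pi a/\gamma+2\gamma\pi(e_1^2+e_2^2)\le2a/\gamma+2\gamma E.
\]
Now suppose that $r_2^*>r_1^*$. Since $g\le a$, we have $\gamma\pi\ge\gamma/(2+\gamma)\ge1/3$. Therefore
\[
|r_2^*-\hat r_2|\le\frac a{\gamma\pi}+\gamma\pi e_2^2+e_2^2\le\frac{2a}\gamma+g+4\gamma\pi e_2^2.
\]
By \eqref{eq:amgm}, $|r_1^*-\hat r_1|\le a/\gamma+4\gamma(1-\pi)e_1^2$. The loss is at most
\[
r_2^*-r_1^*\le-g+|r_2^*-\hat r_2|+|r_1^*-\hat r_1|\le3a/\gamma+4\gamma E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pers}]
Lemma~\ref{lem:period} gives $\sum_tE_t\le K\cD$. With $\gamma_0=1$,
\[
\sum_t\frac{a_t}{\gamma_t}=K\Gamma\sum_t\frac{\gamma_t^2-\gamma_{t-1}^2}{\gamma_t}\le2K\Gamma\gamma_T.
\]
By Lemma~\ref{lem:igw}, Cauchy--Schwarz and Lemma~\ref{lem:est}, the strategy regret is at most
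\[
\E[6K\Gamma\gamma_T+4K\gamma_T\cD]\le286K\Gamma\,(\E\gamma_T^2)^{1/2}.
\]
The format with predicted revenue $a_t$ has probability at least $1/2$. Hence $a_t\le2\max_Ar^*_{t,A}+4E_t$, and
\[
\E\gamma_T^2\le1+\frac{2\,\OPT+4K\,\E\cD}{K\Gamma}\le145+\frac{2\,\OPT}{K\Gamma}.
\]
Adding \eqref{eq:pricing} gives the stated bound. Its order follows from $\OPT\le WT$ and \eqref{eq:Gamma}.
\end{proof}

\section{Proofs for Section~\ref{sec:switch}}\label{app:switch}
\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Drop the subscript $t$ and condition on $\cG_t$. For $i=f,a$ we have $q_i,\hat q_i\ge q_0$, and \eqref{eq:hazard} gives $F_i'(p_i-\hat v_i)\ge\hat q_i\ge q_0$. Also $\tilde p+|\hat v_f+\hat v_a-\tilde v|\le\bar p+\bar\theta=1/2$. Thus $|Y|\le\frac12+q_0^{-1}+q_0^{-2}+1\le\bar Y$.

Put $\delta_i=v_i-\hat v_i$ and $\Sigma=\delta_f^2+\delta_a^2$. Taylor's theorem gives
\[
|q_i-\hat q_i-F_i'(p_i-\hat v_i)\delta_i|\le\kappa^2\delta_i^2/2,\qquad|q_f-\hat q_f|\le\kappa|\delta_f|.
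\]
We have $\E\xi_f=(q_f-\hat q_f)/F_f'(p_f-\hat v_f)$ and $\E\xi_a=(q_f/\hat q_f)(q_a-\hat q_a)/F_a'(p_a-\hat v_a)$. Therefore
\[
|\E\xi_f-\delta_f|+|\E\xi_a-\delta_a|
\le\frac{\kappa^2\delta_f^2}{2q_0}+\frac{\kappa|\delta_f\delta_a|}{q_0}+\frac{\kappa^2\delta_a^2}{2q_0^2}
\le\frac{\kappa^2\Sigma}{q_0^2}.
\]
Since $v_b=v_f+v_a$, the mean of the first term of \eqref{eq:score} is within $\kappa^2\Sigma/q_0^2$ of $\tilde q(\tilde p+v_b-\tilde v)$.

Because $v_b\in V$, we have $(v_b-\tilde v)^2\le(\delta_f+\delta_a)^2\le2\Sigma$. The first-order condition reads $\tilde pF_b'(\tilde p-\tilde v)=\tilde q$. Apply Lemma~\ref{lem:one}(c) to compare $r_b^*(v_b)$ with $\tilde pS_b(\tilde p-v_b)$, and expand the latter around $\tilde v$. This gives
\[
|r_b^*(v_b)-\tilde q(\tilde p+v_b-\tilde v)|\le(2e+\tfrac14)\kappa^2(v_b-\tilde v)^2\le12\kappa^2\Sigma.
\]
The revenue subtracted in \eqref{eq:score} has mean $r_u$, which is within $KD_u/2$ of $r_u^*$. Finally, Lemma~\ref{lem:one}(b) gives $\Sigma\le25\kappa^4(H_f^2+H_a^2)/q_0\le25\kappa^4D_u/q_0^2$. Altogether,
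\[
|\E Y-\Delta(v_f,v_a)|\le13\kappa^2\Sigma/q_0^2+KD_u/2\le(325\kappa^6/q_0^4+K/2)D_u\le K_0D_u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:switch}]
The format $A_t$ is determined before $x_t$ is drawn. The strategy regret is therefore $\bar\Delta\,\E\tau$ if $\bar\Delta\ge0$, and $|\bar\Delta|\,\E[T-\tau]$ otherwise. Define
\[
M_n=\sum_{t\le\min\{n,\tau\}}\big(Y_t-\E[Y_t\mid\cG_t]+\Delta_t-\bar\Delta\big).
\]
This is a martingale with respect to the history at the end of each period. Its increments are at most $2\bar Y+2\le3\bar Y$ in absolute value. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:walk}
\Big|\sum_{t\le\tau}Y_t-\tau\bar\Delta-M_\tau\Big|\le K_0\cD.
\end{equation}

\emph{Bundling is better: $\bar\Delta\ge0$.} The sum $\sum_{t\le\tau}Y_t$ exceeds the threshold in \eqref{eq:stop} by at most $\bar Y$. Taking expectations in \eqref{eq:walk} gives
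\[
\bar\Delta\,\E\tau\le\bar Y\sqrt T+84K_0\Gamma+\bar Y+36K_0\Gamma\le2\bar Y\sqrt T+120K_0\Gamma.
\]

\emph{Unbundling is better: $\bar\Delta<0$.} If $\tau<T$ and $\cD\le84\Gamma$, then \eqref{eq:stop} and \eqref{eq:walk} give $M_\tau-|\bar\Delta|\tau\ge\bar Y\sqrt T$. Let $\eta=2|\bar\Delta|/(9\bar Y^2)$. By Hoeffding's lemma, $\exp\big(\eta(M_n-|\bar\Delta|\min\{n,\tau\})\big)$ is a supermartingale. Markov's inequality at $n=T$ and Lemma~\ref{lem:est} give
\[
\prob(\tau<T)\le\exp\big(-2|\bar\Delta|\sqrt T/(9\bar Y)\big)+1/T.
\]
Since $ze^{-z}\le1/e$, the strategy regret is at most
\[
|\bar\Delta|\,T\,\prob(\tau<T)\le\frac9{2e}\bar Y\sqrt T+1\le2\bar Y\sqrt T.
\]
In both cases, adding \eqref{eq:pricing} and using \eqref{eq:Gamma} completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}
An \emph{action} is a format together with its prices. Fix an interior point $v^0$ of $\mathcal V$ and a direction $w\in\{(0,1),(1,-1)\}$. Write $v_b^0=v_f^0+v_a^0$ and $w_b=w_f+w_a$. The next lemma applies to the first two scenarios, in which every action has nonnegative single-period regret.

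\begin{lemma}\label{lem:test}
Let $d\ge3$, $\lambda\in[1/T,1]$ and $\alpha\in\{1,2\}$. Suppose that the actions can be labelled $+$ or $-$ so that, for some $s_0,c_1,c_2>0$ and all $|s|,|s'|\le s_0$:
\begin{itemize}
\item[(i)] At valuations $v^0+sw$, an action whose label is opposite to the sign of $s$ has regret at least $c_1\lambda|s|^\alpha$.
\item[(ii)] For every action, the KL divergence between the purchase outcomes at $v^0+sw$ and at $v^0+s'w$ is at most $c_2\lambda(s-s')^2$.
\end{itemize}
Then the minimax regret is at least $c(\lambda T)^{1-\alpha/2}G(\lambda T)^{\alpha/2}$, where $c>0$ depends only on $v^0,\bar\theta,s_0,c_1,c_2$.
\end{lemma}

\begin{proof}
For a small constant $c_0>0$, put
\[
T'=\lambda T,\quad k=\min\{d-2,\lfloor\sqrt{T'}\rfloor\},\quad m=1+\lfloor\log_{32}(T'/k^2)\rfloor,\quad N=km,\quad\varepsilon=c_0\sqrt{N/T'}.
\]
Then $m16^{m-1}\le32^{m-1}\le T'/k^2$. In particular $N\le T'\le T$ and $\varepsilon\le c_0$.

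We also have $N\ge G(T')/6$. If $k=\lfloor\sqrt{T'}\rfloor$, this holds because $N\ge\sqrt{T'}/2\ge G(T')/2$. Otherwise $k=d-2\ge d/3$, and $1+\sqrt{T'}/d\le1+32^{m/2}\le e^{2m}$.

\emph{Parameters.} Fix $\chi\in(0,1)$ with $\max_{i\in\{f,a,b\}}|v_i^0|<\chi\bar\theta$, and let $\beta=\frac12\sqrt{1-\chi^2}$. Take orthonormal vectors $e_*,e_0,e_1,\dots,e_k$. For $\sigma\in\{\pm1\}^{k\times m}$, define
\[
\vartheta_j=\varepsilon\sum_{r=1}^m\sigma_{jr}4^{m-r},\qquad
\vartheta=2c_0e_0+\sum_{j=1}^k\vartheta_je_j,\qquad
\theta_i^*=\frac{v_i^0}\chi e_*+w_i\vartheta.
\]
Then $\sum_j\vartheta_j^2\le\frac{16}9k\varepsilon^216^{m-1}\le\frac{16}9c_0^2$. So $\|\vartheta\|_2\le3c_0$, and all three parameters have norm at most $\bar\theta$ when $c_0$ is small.

\emph{Features.} Form $N$ consecutive blocks of $n=\lfloor T/N\rfloor\ge T/(2N)$ periods. Index them in lexicographic order by $(j,l)$, with $j\le k$ and $l\le m$. In block $(j,l)$ use
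\[
x=\chi e_*+\beta4^{l-m}\Big(e_j-\frac{\varepsilon\sum_{r<l}\sigma_{jr}4^{m-r}}{2c_0}\,e_0\Big).
\]
The fraction is at most $2/3$ in absolute value, so $\|x\|_2^2\le\chi^2+2\beta^2\le1$. In any remaining periods use $x=0$. The valuations in block $(j,l)$ are $v^0+s_{jl}w$, where
\[
s_{jl}=\beta\varepsilon\sum_{r\ge l}\sigma_{jr}4^{l-r}.
\]
This number has sign $\sigma_{jl}$. Its absolute value lies in $[\frac23\beta\varepsilon,\frac43\beta\varepsilon]$, and is at most $s_0$ when $c_0$ is small.

\emph{Testing.} Flip the single sign $\sigma_{jl}$. No feature vector changes up to the end of block $(j,l)$. During that time the valuations change only in the blocks $(j,l')$ with $l'\le l$, where $s_{jl'}$ moves by at most $\varepsilon4^{l'-l}$. By (ii) and the chain rule, the KL divergence between the two histories is at most
\[
\tfrac{16}{15}c_2\lambda n\varepsilon^2\le2c_2c_0^2\le\tfrac12
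\]
when $c_0$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$. So in each period of block $(j,l)$, the probabilities of a wrong label under the two instances add up to at least $1/2$. By (i), the regret averaged over $\sigma$ is at least
\[
\tfrac14Nn\,c_1\lambda\big(\tfrac23\beta\varepsilon\big)^\alpha\ge\tfrac18c_1\big(\tfrac23\beta c_0\big)^\alpha\,T'(N/T')^{\alpha/2}.
\]
The lemma follows from $N\ge G(T')/6$.
\end{proof}

Condition (ii) always holds with $\lambda=1$ and $c_2=L^2$. Indeed, at most two offers are made, and each valuation moves by at most $|s-s'|$. As a function of the valuation, the log-likelihood of a response has a first derivative of mean zero and a second derivative bounded by $L^2$. Each offer therefore contributes at most $L^2(s-s')^2/2$.

\begin{proof}[Proof of Theorem~\ref{thm:purelow}]
Take $v^0=(0,0)$ and $w=(0,1)$, so that $v_a=v_b=s$. Let $i=a$ for an unbundled action and $i=b$ for a bundled one. Label the action $+$ if its price for product $i$ exceeds $p^0=p_i(0,0)$, and $-$ otherwise. Since $p^0h_i(p^0)=1$, we have $p^0\ge1/L$ and
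\[
\partial_p\psi_i(p^0;s,0)=S_i(p^0-s)\,p^0\,\big(h_i(p^0)-h_i(p^0-s)\big).
\]
This has the sign of $s$, and absolute value at least $c'|s|$, where $c'=\nu S_i(\bar p+\bar\theta)/L$. The function $\partial_p\psi_i(\cdot;s,0)$ is Lipschitz with constant $C'=2L+\bar pL^2$. It keeps its sign from $p^0$ to $p_i(s,0)$, where it vanishes. Hence the price $p^0$ loses at least $(c's)^2/(2C')$. By unimodality, so does every price with the wrong label.

Under unbundling, the regret is at least $q_0$ times the ancillary loss. The personalized benchmark is at least the optimal revenue of the chosen format. So (i) holds in both scenarios with $\alpha=2$ and $\lambda=1$, and Lemma~\ref{lem:test} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perslow}]
(a) Let $v^0$ be a tie and $w=(1,-1)$. Label unbundled actions $+$ and bundled actions $-$. By Lemma~\ref{lem:slope}, condition (i) holds with $\alpha=\lambda=1$ and $c_1=q_0F_a(\underline p-\bar\theta)$. Lemma~\ref{lem:test} gives the lower bound, and Theorem~\ref{thm:pers} gives the upper bound.

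(b) The continuous function $\Delta$ has one sign on the interior of $\mathcal V$. So one known format is optimal on all of $\mathcal V$. Use that format in every period, and apply \eqref{eq:pricing} and Theorem~\ref{thm:purelow}.

(c) Take $\bar\theta=1/2$ and $P=[0,1]$. On $J=[-\frac12,\frac32]$, let
\[
S_f(z)=\tfrac\lambda4e^{-z},\qquad S_a(z)=\tfrac14e^{-z},\qquad S_b(z)=\tfrac\lambda4e^{1/(4e)-z}.
\]
Then $S_i\le1/2$, $h_i=1$, $(\log F_i)'=S_i/F_i$ and $(\log F_i)''=-S_i/F_i^2$. So Assumption~\ref{as:d} holds with $L=2$. The first-order conditions give $p_a=p_b=1$ and $p_f=1-r_a^*(v_a)$, where $r_a^*(v_a)=e^{v_a-1}/4$. These prices lie in $P$, and
\[
r_u^*=\tfrac\lambda4e^{v_f+r_a^*(v_a)-1},\qquad r_b^*=\tfrac\lambda4e^{v_f+v_a+1/(4e)-1}.
\]
Both revenues are at most $\lambda$, and they tie at $v^0=(0,0)$.

Use the direction and labels of part (a). Since $q_f^*(1-q_a^*)\ge\lambda e^{-3/2}/8$, condition (i) holds with $\alpha=1$ and an absolute $c_1$. The KL divergence between Bernoulli laws with means $q,q'$ is at most $(q-q')^2/(q'(1-q'))$. This is $O(\lambda(s-s')^2)$ for the focal and bundle offers. It is $O((s-s')^2)$ for the ancillary offer, which is made with probability at most $\lambda$. So (ii) holds with an absolute $c_2$, and Lemma~\ref{lem:test} applies.
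\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:switch}]
Take $v^0$, $w$ and $c_1$ as in part (a) above, and $\chi$ and $e_*$ as in Lemma~\ref{lem:test}. Let $x_t=\chi e_*+\sqrt{1-\chi^2}\,U_t$, where the $U_t$ are i.i.d.\ uniform unit vectors orthogonal to $e_*$. If $d=1$, take $\chi=1$ and $x_t=e_*$. In both cases $\E[x_tx_t^\top]$ is positive definite.

Consider the two instances $\theta_i^*=(v_i^0+sw_i)e_*/\chi$ with $s=\pm c_0/\sqrt T$. All customers have valuations $v^0+sw$, so the one-switch benchmark equals the personalized one. For small $c_0$, both instances are feasible, and the KL divergence between their histories is at most $4L^2c_0^2\le1/2$. In each period, the probabilities of using the worse format under the two instances therefore add up to at least $1/2$. Each such period costs at least $c_1c_0/\sqrt T$. One of the instances thus has regret at least $c_1c_0\sqrt T/4$.
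\end{proof}

\end{document}
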